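# Optimal Large Portfolio Allocation With Heavy-Tailed and Dependent Returns

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

A large portfolio has to be estimated from returns that are usually neither normal nor independent. We determine how closely an estimated allocation can approach a mean–variance optimum that holds $s$ of $p$ assets, given $n$ returns with $q>2$ moments and $\beta$-mixing coefficients of order $k^{-b}$. Let $h=s\log(ep/s)/n$ and $\gamma=\frac{b}{b+1}(1-\frac2q)$. The minimax loss of Sharpe ratio has order $h^{\min(2\gamma,1)}$, and the minimax error in the risk has order $n^{-\min(\gamma,1/2)}$. Logarithmic factors appear at $\gamma=1/2$, and we find them exactly. One allocation attains all these rates without a factor model, an eigenvalue condition, or knowledge of $s$, $q$ and $b$. For $\gamma>1/2$ we also obtain the sharp constant, and we reach the order $s\log p/n$ by convex programming under a restricted eigenvalue condition.

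**KEYWORDS** Heavy tails; Median of means; Minimax rate; Mixing; Portfolio allocation

## 1. Introduction

An investor following Markowitz (1952) maximizes expected return while keeping the variance below a level $\sigma^2$. The best expected return is then $\sigma\theta^{1/2}$, where $\theta$ is the squared maximum Sharpe ratio. With many assets, sample moments are too noisy to deliver this value. One remedy is a structured or shrunken covariance estimator; see Fan, Fan, and Lv (2008) and Ledoit and Wolf (2017).

Another remedy regresses a constant on the returns (Britten-Jones 1999) and exploits sparsity (Ao, Li, and Zheng 2019). Li, Huang, Yang, and Zhang (2021) carried this approach to $p\gg n$ with their synthetic regression model (SRM). Their main theorems bound the errors in both the mean and the variance of the portfolio by

$$O_p\big\{(s\log p/n)^{1/2}+s^{3/2}\log p/n\big\}.\tag{1}$$

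They assume independent normal returns, a factor model, a restricted eigenvalue condition, and $s^{3/2}\log p=o(n)$.

More is known for independent data. Under sub-Gaussian tails, Fan, Weng, and Zhou (2021) estimate the unnormalized optimal weights with squared error $s\log p/n$, and $\theta$ with error $s\log p/n+n^{-1/2}$. Lugosi and Mendelson (2019) obtain sub-Gaussian rates in sparse regression with heavy tails. A Sharpe ratio loss of order $s\log p/n$ for independent, well-behaved returns is therefore implicit in earlier work. Sharp regression constants are known for isotropic normal designs (Su and Candès 2016; Guo et al. 2024).

For time series, Chen, Xu, and Wu (2016) study sparse allocation with linear processes, where polynomial tails bring powers of $p$ into the bounds. Uematsu and Tanaka (2026) refit after Lasso screening under a factor structure. Ziemann et al. (2024) bound the excess risk of least squares by a long-run variance for light-tailed mixing data.

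In this article we find the minimax rates for every moment order $q>2$ and every polynomial mixing rate. The condition $s\log(ep/s)=o(n)$ suffices for consistency throughout. Tails and dependence affect the rate only when $b(1-4/q)\le1$. Above that boundary we identify the sharp constant, with an arbitrary unknown covariance matrix. We also give a convex procedure that improves (1) without normality, independence or factors.

Several tools are borrowed. Medians of block means were applied to mixing data by Lerasle and Oliveira (2011) and combined with VC theory by Depersin (2020). The exponent $\gamma$ is familiar from scalar mixing sums (Rio 2017), and $2-4/q$ from regression with outliers (Bakshi and Prasad 2021). Our two-step fit adapts the star algorithm of Audibert (2007). The convex procedure combines robust gradients (Prasad et al. 2020) with the transfer argument of Oliveira (2016). The sharp constant uses progressive mixtures (see Juditsky, Rigollet, and Tsybakov 2008) and an inequality of Delyon (2009).

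Section 2 constructs the allocations, Section 3 states their properties, Section 4 compares rates, and Section 5 concludes. All proofs are in the appendices.

## 2. Estimation of the Optimal Allocation

We observe $Y_1,\dots,Y_n$ from a strictly stationary process in $\mathbb R^p$ with mean $\mu$ and positive definite covariance matrix $\Sigma$. The dimension and the law may depend on $n$.

### 2.1. Optimal Portfolio Allocation

Let $\theta=\mu^{\mathrm T}\Sigma^{-1}\mu$. The optimal allocation is $w^*=\sigma\theta^{-1/2}\Sigma^{-1}\mu$. Write $\mathrm{SR}(w)=w^{\mathrm T}\mu/(w^{\mathrm T}\Sigma w)^{1/2}$, with $\mathrm{SR}(0)=0$, and let $\mathrm{SR}_+$ be its positive part. Put

$$M=\Sigma+\mu\mu^{\mathrm T},\quad \|v\|_M^2=v^{\mathrm T}Mv,\quad R(v)=E(1-v^{\mathrm T}Y)^2 .$$

The minimizer of $R$ is $v^*=\Sigma^{-1}\mu/(1+\theta)$, and

$$R(v)=\frac1{1+\theta}+\|v-v^*\|_M^2,\qquad \min_{t\ge0}R(tv)=\frac1{1+\mathrm{SR}_+(v)^2}.\tag{2}$$

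We estimate the direction first and the scale afterward. The sample is divided into a fixed number of *segments*, separated by gaps of $\lceil n^{1/2}\rceil$ dates. All but the last produce a direction $\hat v$, which is replaced by the first coordinate vector $e_1$ if it is zero. With $\hat\sigma^2$ the sample variance of $\hat v^{\mathrm T}Y_t$ on the last segment, the allocation is

$$\hat w=\sigma\hat v/\hat\sigma,\tag{3}$$

and $\hat w=0$ if $\hat\sigma=0$.

To form $G$ *blocks* in a segment of length $n'$, cut it into $2G$ runs of length $N=\lfloor n'/(2G)\rfloor$ and keep every other run.

### 2.2. A Median-Based Regression

#### 2.2.1. Estimation of the Second Moments

Call $U=u_0+u^{\mathrm T}Y$ an *affine return*, and put $\|U\|^2=EU^2$. Any positive definite matrix $\Gamma$ of order $p+1$ defines an inner product $\langle U,U'\rangle_\Gamma$ through the coefficient vectors.

Fix a *dictionary* of $p$ portfolios. We say that $u$, or $U$, is $k$-sparse if $u$ is a linear combination of at most $k$ of them.

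Given $k$, form $G=\lceil C_1k\log(ep/k)\rceil$ blocks, where $C_1$ is a large absolute constant. Let $\mathrm{med}(U)$ be the median of the block averages of $U^2$. Choose a positive definite $\hat\Gamma$ that minimizes, to within $1/n$,

$$\sup_{U\ne0,\ 3k\text{-sparse}}\big|\mathrm{med}(U)/\|U\|_{\hat\Gamma}^2-1\big|.\tag{4}$$

#### 2.2.2. The Allocation

Let $\hat R(v)=\|1-v^{\mathrm T}Y\|^2_{\hat\Gamma}$. Choose the $k$ dictionary elements whose span gives the smallest minimum of $\hat R$. Keeping them, add at most $k$ more so as to make that minimum smallest. Let $\hat v_k$ be the resulting minimizer, with $\hat v_k=0$ if the segment is too short for the blocks.

We use three equal segments. On the first, compute $\hat v_1,\dots,\hat v_p$ with the individual assets as the dictionary. On the second, take these $p$ portfolios as the dictionary and repeat the construction with $k=1$, which gives $\hat v$. On the third, apply (3).

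### 2.3. A Convex Version

This version uses the sparsity $s$ and the function $\psi$ of Section 3. Set

$$\bar h=s\,\psi(\log p/n)^2,\quad \eta=\bar h^{1/10},\quad k=\lceil s/\eta\rceil,\quad \lambda_i=C_2(\eta^i/s)^{1/2},$$

where $C_2$ is a large constant. Take eleven equal segments and $v_0=0$.

On segment $i\le10$, let $\hat M$ be the average of $Y_tY_t^{\mathrm T}$ and $d_j=(1+\hat M_{jj})^{1/2}$. Let $\hat g$ be the coordinatewise median of the averages of $Y_t(1-v_{i-1}^{\mathrm T}Y_t)$ over $\lceil64\log p\rceil$ blocks. Define

$$Q_i(v)=(1+\eta)\Big\{v^{\mathrm T}\hat Mv+\frac1k\Big(\sum_jd_j|v_j|\Big)^2\Big\},$$

$$v_i\in\arg\min_v\big\{Q_i(v-v_{i-1})-2\hat g^{\mathrm T}v+2\lambda_i\|v\|_1\big\}.\tag{5}$$

Finally apply (3) to $v_{10}$. Each of the ten problems is a convex quadratic program.

## 3. Asymptotic Properties

Let $\beta(k)$ be the total variation distance between the joint law of $(Y_t)_{t\le0}$ and $(Y_t)_{t\ge k}$ and the product of their laws. The constants in the following assumptions do not depend on $n$.

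**Assumption 1.** For some $q>2$ and $\kappa<\infty$, $\{E|w^{\mathrm T}(Y-\mu)|^q\}^{1/q}\le\kappa(w^{\mathrm T}\Sigma w)^{1/2}$ for all $w$.

**Assumption 2.** For some $b,B>0$, $\beta(k)\le Bk^{-b}$ for all $k\ge1$. The value $b=\infty$ denotes independent returns.

**Assumption 3.** The support $S$ of $w^*$ has at most $s$ elements, and $1/L\le\theta\le L$ for some $L>1$.

**Assumption 4.** $p/s\to\infty$ and $h=s\log(ep/s)/n\to0$.

**Assumption 5.** $\max_jM_{jj}\le M_0$, and for some $\phi>0$, $u^{\mathrm T}\Sigma u\ge\phi^2\|u_S\|_2^2$ whenever $\|u_{S^c}\|_1\le3\|u_S\|_1$.

Independent normal returns satisfy Assumptions 1 and 2. Assumptions 3–5 follow from the conditions used by Li et al. (2021), whose proof also takes $\theta$ bounded below and cone constant 3. Assumption 5 is needed only for the convex version.

Let $\mathcal P$ be the class of laws satisfying Assumptions 1–3. Every upper bound below is uniform over the laws satisfying its hypotheses.

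Put $\gamma=\frac b{b+1}(1-\frac2q)$, with $b/(b+1)=1$ and $1/b=0$ when $b=\infty$. For $0<x\le1$ define

$$\psi(x)=\begin{cases}x^{1/2},&\gamma>1/2,\\ x^{1/2}\{\log(e/x)\}^{1/(2b)},&\gamma=1/2,\\ x^\gamma,&\gamma<1/2.\end{cases}$$

We call the case *regular* if $\psi(x)=x^{1/2}$, *critical* if $\gamma=1/2$ and $b<\infty$, and *slow* if $\gamma<1/2$. Independent returns with four moments are regular.

**Theorem 1.** *Let $\hat w$ be the allocation of Section 2.2, and let $\theta_s$ be the largest squared Sharpe ratio of a portfolio of at most $s$ assets. Under Assumptions 1, 2 and 4, with probability tending to one,*

$$1+\mathrm{SR}_+(\hat w)^2\ge(1+\theta_s)\{1-C\psi(h)^2\}.$$

*If Assumption 3 also holds, then $\theta^{1/2}-\mathrm{SR}(\hat w)=O_p\{\psi(h)^2\}$ and*

$$|\hat w^{\mathrm T}\mu-\sigma\theta^{1/2}|=O_p\{\psi(h)^2+\psi(1/n)\}.$$

The first assertion does not require $w^*$ to be sparse. The allocation uses none of $s,q,\kappa,b,B$.

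**Theorem 2.** *Under Assumptions 1 and 2, any allocation (3) whose last segment has length of order $n$ satisfies*

$$|\hat w^{\mathrm T}\Sigma\hat w-\sigma^2|=O_p\{\psi(1/n)\}.$$

The error in the risk is thus free of both $s$ and $p$. The next theorem shows that neither rate can be improved.

**Theorem 3.** *Let Assumption 4 hold with $s\ge2$, and let $\kappa$ exceed the $L^q$ norm of a standard normal variable. There is $c>0$ such that, for large $n$, every allocation rule $\hat w$ satisfies*

$$\sup_{\mathcal P}P\{\theta^{1/2}-\mathrm{SR}(\hat w)\ge c\psi(h)^2\}\ge\tfrac12,\qquad \sup_{\mathcal P}P\{|\hat w^{\mathrm T}\Sigma\hat w-\sigma^2|\ge c\psi(1/n)\}\ge\tfrac14 .$$

*This remains true if $\mu=e_1$ is known and the eigenvalues of $\Sigma$ lie in $[1,2]$.*

If the mean and the variance are both within a small $\varepsilon$ of their targets, the Sharpe ratio is within $C\varepsilon$ of $\theta^{1/2}$. Hence $\psi(h)^2+\psi(1/n)$ is the minimax rate for the sum of the two errors bounded in (1).

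**Theorem 4.** *Under Assumptions 1–5, if $\bar h\to0$, the convex allocation of Section 2.3 satisfies*

$$\theta^{1/2}-\mathrm{SR}(\hat w)=O_p(\bar h),\qquad|\hat w^{\mathrm T}\mu-\sigma\theta^{1/2}|=O_p\{\bar h+\psi(1/n)\}.$$

In the regular case $\bar h=s\log p/n$, which is optimal whenever $s\le p^{1-\varepsilon}$ for some $\varepsilon>0$.

To state the sharp constant, let $\xi_t=(1+\theta)^{1/2}(1-v^{*\mathrm T}Y_t)$. For fixed $\tau\ge1$, let $\mathcal P_\tau$ consist of the laws in $\mathcal P$ with

$$\sum_{j\in\mathbb Z}\mathrm{cov}(\xi_0\,w^{\mathrm T}Y_0,\ \xi_j\,w^{\mathrm T}Y_j)\le\tau\|w\|_M^2\quad\text{for all }w.\tag{6}$$

In the regular case $\mathcal P_\tau=\mathcal P$ for large $\tau$, by (B1) below. Independent normal returns satisfy (6) with $\tau=1$. Indeed, $U=w^{\mathrm T}Y$ has $E\xi U=0$, so the normal fourth moment formula gives $E\xi^2U^2=EU^2-2(E\xi)^2(EU)^2$.

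**Theorem 5.** *Consider the regular case under Assumption 4. Fix $\varepsilon\in(0,1)$, and put $\Delta=\tau(1+\theta)\theta^{-1/2}h$.*

*(a) There is an allocation, depending on $s,\tau,\varepsilon$ and the constants of $\mathcal P$, whose risk error is $O_p(n^{-1/2})$ and for which*

$$\inf_{\mathcal P_\tau}P\{\theta^{1/2}-\mathrm{SR}(\hat w)\le(1+\varepsilon)\Delta\}\to1 .$$

*(b) If $s\to\infty$ and $\kappa$ exceeds a constant depending only on $q$ and $\tau$, every sequence of rules satisfies*

$$\sup_{\mathcal P_\tau}P\{\theta^{1/2}-\mathrm{SR}(\hat w)\ge(1-\varepsilon)\Delta\}\to1 .$$

To first order, tails and dependence therefore enter only through $\tau$. At risk $\sigma^2$, the minimax loss of expected return is $\tau h$ times $\sigma(1+\theta)\theta^{-1/2}$, the population response of the SRM.

## 4. Comparisons

Table 1 lists some instances of Theorems 1–3. The comparison is theoretical, and no numerical experiments are reported.

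**Table 1.** Orders of the errors.

| Returns | Sharpe ratio loss | Risk error |
|---|---|---|
| Independent normal, bound for the SRM | (1) | (1) |
| Independent, $q\ge4$ | $h$ | $n^{-1/2}$ |
| Independent, $q=3$ | $h^{2/3}$ | $n^{-1/3}$ |
| $q=8$, $b=3$ | $h$ | $n^{-1/2}$ |
| $q=8$, $b=2$ | $h\log^{1/2}(1/h)$ | $n^{-1/2}\log^{1/4}n$ |
| $q=8$, $b=1$ | $h^{3/4}$ | $n^{-3/8}$ |

In the setting of Li et al. (2021), the convex allocation has mean error $O_p(s\log p/n+n^{-1/2})$ and risk error $O_p(n^{-1/2})$. Both are of smaller order than (1), and $s\log p=o(n)$ suffices.

## 5. Conclusion

The attainable accuracy of a sparse mean–variance allocation is governed by one function $\psi$ of the tails and the dependence. Some limitations remain. The allocations of Theorems 1 and 5 search over subsets, and we do not know whether the slow rates or the sharp constant can be reached in polynomial time. The constant is determined only in the regular case. Assumption 2 concerns the whole return vector, so it does not cover every linear process.

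## Appendix A: Proofs of the Theorems

The joint law of the segments is within total variation $10\beta(\lceil n^{1/2}\rceil)\to0$ of the product law, so we treat them as independent. Constants $C$ may depend on those in the assumptions. We use freely that $\psi$ is increasing, $\psi(x)/x^{1/2}$ is nonincreasing and at least one, and $\beta(N)\le C\psi(1/N)$.

**Proof of Theorem 1.** Apply Lemma 3 to the first segment with $k=s$. Conditionally on that segment, apply it to the second with $k=1$. Since $\log(ep)\le nh$, with probability tending to one,

$$R(\hat v)\le\{1+C\psi(h)^2\}R(\hat v_s)\le\{1+C\psi(h)^2\}^2/(1+\theta_s).$$

Now (2) gives the first assertion. Under Assumption 3, $\theta_s=\theta\in[1/L,L]$, which gives the Sharpe ratio bound. The bound on the mean follows from $\hat w^{\mathrm T}\mu=\mathrm{SR}(\hat w)(\hat w^{\mathrm T}\Sigma\hat w)^{1/2}$ and Theorem 2. □

**Proof of Theorem 2.** Condition on $\hat v$ and put $U=\hat v^{\mathrm T}(Y-\mu)$. Lemma 1 for the pairs $(U,U)$ and $(U,1)$ gives $\hat\sigma^2/\|U\|^2=1+O_p\{\psi(1/n)\}$. Finally, $\hat w^{\mathrm T}\Sigma\hat w=\sigma^2\|U\|^2/\hat\sigma^2$. □

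**Proof of Theorem 3.** We hide the information in persistent episodes of large returns.

*Step 1: scales.* Let $x$ be $h$ or $1/n$, and let $c_0\le1/20$ be a small constant. Choose a set $\mathcal M$ of durations, with probabilities $\pi_m$, as follows.

- Regular case: $\mathcal M=\{1\}$ and $\pi_1=c_0$.
- Slow case: the single duration $m=\lceil x^{-1/(b+1)}\rceil$, with $\pi_m=c_0xm$.
- Critical case: all $m\in\{1,2,4,\dots\}$ with $m^{b+1}\le1/x$, and $\pi_m=c_0m^{-b}$.

With $J=|\mathcal M|$, put

$$a_m=c_0(J\pi_m)^{-1/q},\qquad r_m=\frac{c_0xm}{J\pi_m}\le1 .$$

Then

$$\sum_ma_m^q\pi_m=c_0^q,\quad A:=\sum_ma_m^2\pi_m\le Cc_0^2,\quad \Lambda:=\sum_ma_m^2\pi_mr_m^{1/2}\asymp\psi(x).\tag{A1}$$

For the last relation, the regular case has $r_1=x$. The slow case has $r_m=1$ and $\pi_m^{1-2/q}\asymp x^\gamma$. In the critical case each term has order $J^{-2/q}(x/J)^{1/2}$, while $J\asymp\log(e/x)$ and $1/2-2/q=1/(2b)$.

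*Step 2: episodes.* For each $m$, independently run the following stationary Markov chain. An episode in progress continues with probability $1-1/m$. In every other case a new episode starts with probability $\alpha_m=\pi_m/\{m(1-\pi_m)+\pi_m\}$, and otherwise the date is calm. Each episode carries an independent mark, fixed for its duration.

The episode indicator is a two-state chain with stationary probability $\pi_m$ and second eigenvalue $(1-\alpha_m)(1-1/m)$. After $k$ steps from a calm date, the marked chain is therefore within total variation $\pi_m(1-1/m)^k$ of stationarity. From an episode it is within $2(1-1/m)^k$, since the initial mark survives with probability $(1-1/m)^k$. Averaging over the initial state and adding over the chains gives

$$\beta(k)\le3\sum_m\pi_m(1-1/m)^k .$$

This vanishes when $\mathcal M=\{1\}$, which includes $b=\infty$. Otherwise $\pi_m\le Cc_0m^{-b}$, and $\mathcal M$ is a singleton or dyadic, so the bound is at most $Cc_0k^{-b}$. For small $c_0$, Assumption 2 thus holds for any function of the current states and iid noise.

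Let $n_m$ be the number of episodes of chain $m$ that meet the sample. Since $m\le n$, we have $En_m\le2n\pi_m/m$. Hence

$$\mathcal I:=\sum_mr_mn_m\quad\text{satisfies}\quad E\mathcal I\le2c_0nx.\tag{A2}$$

*Step 3: the Sharpe ratio.* Take $x=h$ and draw $\nu$ as in Lemma 4. A mark of chain $m$ is $\pm(e_1+r_m^{1/2}\nu+\zeta)$, with a fair sign and $\zeta$ standard normal on coordinates $2,\dots,p$. Let $V_{m,t}$ be the current mark, or zero on a calm date. With independent $g_t\sim N(0,I_p)$, set

$$Y_t=e_1+g_t+\sum_ma_mV_{m,t}.$$

Given $\nu$, we have $\mu=e_1$ and

$$\Sigma=(1+A)I_p+\Lambda(e_1\nu^{\mathrm T}+\nu e_1^{\mathrm T})+\Lambda'\nu\nu^{\mathrm T},\qquad0\le\Lambda'\le\Lambda\le A .$$

The eigenvalues lie in $[1,1+3A]$, and $w^*\in\mathrm{span}(e_1,\nu)$ has at most $s$ nonzero entries. By Rosenthal's inequality and (A1), $\sum_ma_mw^{\mathrm T}V_{m,t}$ has $L^q$ norm at most $Cc_0\|w\|_2$. For small $c_0$ the law therefore belongs to $\mathcal P$, and $A\le1/3$.

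Write $\hat w\in\mathrm{span}(e_1,\hat u)$ with $\hat u\perp e_1$ a unit vector, and let $\rho=\hat u^{\mathrm T}\nu$. The largest squared Sharpe ratio in this plane is

$$\{1+A-\Lambda^2\rho^2/(1+A+\Lambda'\rho^2)\}^{-1}.$$

It equals $\theta$ at $\rho=1$, and it is at most $\theta-\Lambda^2/6$ when $\rho^2\le1/4$.

Reveal the episode dates, the signs, the marks and the $g_t$. Given the dates, a sufficient statistic for $\nu$ has law $N(\mathcal I^{1/2}\nu,I_{p-1})$. By (A2), with probability at least $3/4$ we have $\mathcal I\le8c_0nh$, which is at most $(s-1)\log K$ for large $n$. On that event Lemma 4 gives $\rho\to0$ in probability. Bounding the average over $\nu$ by the supremum proves the first claim.

*Step 4: the risk.* Take $x=1/n$. For $\iota\in\{0,1\}$, give chain $m$ scalar marks with law $N(\iota r_m^{1/2},1)$. Let $\chi_{m,t}$ indicate an episode with a positive mark, and set

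$$Y_t=e_1+\Big(1+\sum_ma_m^2\chi_{m,t}\Big)^{1/2}g_t .$$

Rosenthal's inequality for nonnegative variables bounds the $L^{q/2}$ norm of the sum by $Cc_0^2$. Both laws are therefore in $\mathcal P$. Their covariance matrices are multiples of $I_p$, with multipliers in $[1,2]$ that differ by at least $\Lambda/3$. No $w$ has variance within $\sigma^2\Lambda/20$ of $\sigma^2$ under both.

The Kullback–Leibler divergence between the two sample laws is at most $E\mathcal I/2\le c_0$. Their total variation distance is then at most $1/2$, so every rule fails with probability at least $1/4$ under one of them. □

**Proof of Theorem 4.** Fix $i$ and condition on the earlier segments.

*Step 1: $Q_i(v)\ge\|v\|_M^2$ for all $v$, with probability tending to one.* Put $u=k\log p/n$, $\zeta=\psi(u)^{1/4}$ and $N=\lfloor u^{-2/3}\rfloor$. We have $u\le k\psi(\log p/n)^2\le2\eta^9$, and the same bound holds for $\psi(u)^2$. Thus $\zeta=o(\eta)$. Also $\psi(1/N)\le C\zeta^2$ and $(uN)^{1/2}\le\zeta$.

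Cut the segment into runs of length $N$. Apply Lemma 2 with $t=\zeta$ and sparsity $k\wedge p$, separately to the odd and the even runs. For every $k$-sparse $v$, all but a fraction $C\zeta$ of the runs have an average of $(v^{\mathrm T}Y_t)^2$ of at least $(1-\zeta)\|v\|_M^2$. Leftover dates form a fraction $O(N/n)=O(\zeta)$. As squares are nonnegative,

$$v^{\mathrm T}\hat Mv\ge(1-C\zeta)\|v\|_M^2\quad\text{for all $k$-sparse }v .$$

For general $v\ne0$, let $a=\sum_jd_j|v_j|$. Let $\bar X$ average $k$ independent vectors, each equal to $a\,\mathrm{sign}(v_j)e_j/d_j$ with probability $d_j|v_j|/a$. Then $\bar X$ is $k$-sparse with mean $v$, so

$$v^{\mathrm T}\hat Mv+a^2/k\ge E\bar X^{\mathrm T}\hat M\bar X\ge(1-C\zeta)E\|\bar X\|_M^2\ge(1-C\zeta)\|v\|_M^2,$$

where the expectations are over $\bar X$ only. The claim follows from $\zeta=o(\eta)$.

*Step 2: the gradient.* Let $D_i=v_i-v^*$, and suppose $R(v_{i-1})\le2$. The vector estimated by $\hat g$ is $g=-MD_{i-1}$. By Lemma 1, a given block average misses $g_j$ by more than $C\psi(\log p/n)$ with probability at most $1/8$.

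Couple the blocks with independent ones, as in Appendix B. By Hoeffding's inequality, for each $j$, more than a quarter of the coupled blocks miss with probability at most $p^{-2}$. With probability tending to one, the coupling changes at most an eighth of the blocks. For large $C_2$ we thus have $\|\hat g-g\|_\infty\le\lambda_i/4$ with probability tending to one.

*Step 3: contraction.* Put $E_i=Q_i(D_{i-1})-\|D_{i-1}\|_M^2$. Comparing $v_i$ with $v^*$ in (5), and using Steps 1 and 2, gives

$$\|D_i\|_M^2+\tfrac32\lambda_i\|D_{i,S^c}\|_1-\tfrac52\lambda_i\|D_{i,S}\|_1\le E_i .$$

Assumption 5 implies $3\|D_S\|_1-\|D_{S^c}\|_1\le3s^{1/2}\|D\|_M/\phi$ for every $D$. Add $\lambda_i$ times this inequality and complete the square to get

$$\|D_i\|_M^2+\lambda_i\|D_i\|_1\le2E_i+9\lambda_i^2s/\phi^2.\tag{A3}$$

Let $\omega_i=\|D_i\|_M^2+\|D_i\|_1^2/s$. Lemma 1, together with $Ed_j^2\le1+M_0$ and $\psi(1/n)\le\eta$, bounds the conditional mean of $|E_i|$ by $C\eta\omega_{i-1}$.

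Initially $\omega_0\le1+\phi^{-2}$ and $R(v_0)=1$. If $\omega_{i-1}=O_p(\eta^{i-1})$, then (A3) and $\lambda_i^2s=C_2^2\eta^i$ give $\omega_i=O_p(\eta^i)$. In particular $R(v_i)\le2$ with probability tending to one. By induction $\|D_{10}\|_M^2=O_p(\bar h)$, and (2) and Theorem 2 complete the proof. □

**Proof of Theorem 5(a).** Write $H=nh\to\infty$ and $R^*=1/(1+\theta)$. Fix a small $\epsilon>0$, on which constants may depend. Use three segments, the first and last of length $\lfloor\epsilon n\rfloor$.

*Step 1: a finite set of candidates.* On the first segment compute $\hat\Gamma$ and $\hat v_s$, and put $\hat R_0=\hat R(\hat v_s)$. Condition on the event of Lemma 3. Then $\hat R_0/R^*\to1$, and $v^*$ belongs to

$$\{v:\ \|v\|_0\le s,\ \|(v-\hat v_s)^{\mathrm T}Y\|^2_{\hat\Gamma}\le Ch\}.$$

On each support, take a net of this set with radius $(\epsilon h\hat R_0)^{1/2}$ in the $\hat\Gamma$ norm and at most $C^s$ points. Since $p/s\to\infty$, their union $\mathcal N$ has $\log|\mathcal N|\le\{1+o(1)\}H$. It contains a point $v^\circ$ with $R(v^\circ)\le R^*(1+2\epsilon h)$.

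Uniformly over $v\in\mathcal N$ and $\bar v$ in the convex hull of $\mathcal N$,

$$\|\bar v-v^*\|_M^2=O(h),\qquad\|(v-\bar v)^{\mathrm T}Y\|^2_{\hat\Gamma}=\|v-\bar v\|_M^2+o(h).\tag{A4}$$

For the second relation, apply (B2) to $v-v'$ and $v-v''$ with $v',v''\in\mathcal N$, and average.

*Step 2: the rule.* Put $\eta=1/\log(1/h)$, $N=\lceil\eta/h\rceil$ and $\lambda=N/(\tau\hat R_0)$. In the middle segment take $T\sim(1-2\epsilon)n/N$ runs of length $N$, separated by $\lceil N^{1/2}\rceil$ dates. Note that $T\eta\asymp H$.

Start with uniform weights $\pi_0$ on $\mathcal N$. At run $t$, let $\bar v_t$ be the mean of $\pi_{t-1}$, and set

$$x_t(v)=\frac\lambda N\sum_{i\in\text{run }t}(1-\bar v_t^{\mathrm T}Y_i)(v-\bar v_t)^{\mathrm T}Y_i,\qquad y_t(v)=\lambda\|(v-\bar v_t)^{\mathrm T}Y\|^2_{\hat\Gamma}.$$

Let $\tilde x_t$ be $x_t$ clipped to $[-1/\eta,1/\eta]$. Update by

$$W_t=(1+\tilde x_t+\tilde x_t^2/3)e^{-y_t/3},\quad z_t=\sum_v\pi_{t-1}(v)W_t(v),\quad\pi_t=\pi_{t-1}W_t/z_t .$$

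The allocation is (3) with $\hat v=T^{-1}\sum_t\bar v_t$. By construction,

$$\sum_t\log W_t(v^\circ)\le\log|\mathcal N|+\sum_t\log z_t.\tag{A5}$$

*Step 3: coupling.* In each term of (A5), replace run $t$ by a coupled copy independent of the past, leaving $\pi_{t-1}$ unchanged. Since $1+x+x^2/3\ge1/4$, we have $|\log W_t|\le C\log(1/\eta)$. The expected number of changed runs is at most $T\beta(\lceil N^{1/2}\rceil)$. Both sides of (A5) therefore change by $o_p(H)$. From now on we use the copies, and moments are conditional on the past.

*Step 4: moments.* By (A4), $y_t=O(\eta)$ and $Ex_t=\lambda(v^*-\bar v_t)^{\mathrm T}M(v-\bar v_t)=O(\eta)$. Decompose

$$1-\bar v_t^{\mathrm T}Y=(R^*)^{1/2}\xi+(v^*-\bar v_t)^{\mathrm T}Y .$$

In the regular case, (B1) makes the autocovariances of $UU'/(\|U\|\|U'\|)$ uniformly summable over affine returns $U,U'$. Using (6) for the first part of the decomposition and (A4) for the second,

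$$\mathrm{var}(x_t)\le\frac{\lambda^2}N\big\{\tau R^*\|v-\bar v_t\|_M^2+o(h)\big\}=y_t+o(\eta).$$

Consequently $E\tilde x_t^2\le y_t+o(\eta)$ and $|E\tilde x_t-Ex_t|\le\eta Ex_t^2=o(\eta)$. It follows that $EW_t\le1+Ex_t+o(\eta)$, uniformly in $t$ and $v$.

Because $\sum_v\pi_{t-1}(v)x_t(v)=0$, we obtain $Ez_t\le1+o(\eta)$. Markov's inequality for the product of the $z_t$ yields $\sum_t\log z_t\le o_p(H)$.

The function $\log(1+x+x^2/3)-x+x^2/6$ vanishes at zero and has derivative $x^3/\{9(1+x+x^2/3)\}$, so it is nonnegative. Hence

$$E\log W_t(v^\circ)\ge Ex_t(v^\circ)-\tfrac12y_t(v^\circ)-o(\eta)=\tfrac\lambda2\{R(\bar v_t)-R(v^\circ)\}-o(\eta).$$

Also $|\log(1+x+x^2/3)|\le2|x|$, so $E\log^2W_t=O(\eta)$. The martingale part of the left side of (A5) is thus $O_p(H^{1/2})$. We conclude that

$$\tfrac\lambda2\sum_t\{R(\bar v_t)-R(v^\circ)\}\le\{1+o_p(1)\}H .$$

By convexity, $R(\hat v)/R^*\le1+2\epsilon h+\{2\tau+o_p(1)\}h/(1-2\epsilon)$. Take $\epsilon$ small, and apply (2) and Theorem 2. □

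**Proof of Theorem 5(b).** Let $d=2^{-1/2}$. We choose $X$ and $\varsigma$ with $EX=d$ and $EX^2=E\varsigma^2=1$, and write $\tau_0=E\varsigma^2X^2$.

If $\tau=1$, let $X$ be normal and $\varsigma=1$. If $\tau>1$, fix $\tau_0\in(1,\tau)$ and let $X$ take the two values $\tau_0^{1/2}$ and $(d\tau_0^{1/2}-1)/(\tau_0^{1/2}-d)\in[-1,1]$. In that case let $\varsigma$ be proportional to the indicator of the first value.

Put $r=2(1-\epsilon)h/\tau_0$ and draw $\nu$ as in Lemma 4. Given $\nu$, let the returns be independent copies of

$$Y=(f,Z),\qquad f=1-dX,\qquad Z=\varsigma(r^{1/2}\varsigma X\nu+g),$$

where $g\sim N(0,I_{p-1})$ is independent of $X$. We have $EXf=0$ and $EXZ=r^{1/2}\tau_0\nu$. For a unit vector $u$ with $u^{\mathrm T}\nu=\rho$, regressing 1 on $(f,u^{\mathrm T}Z)$ therefore leaves the mean squared residual

$$\tfrac12\big[1-r\tau_0^2\rho^2\{1+O(r)\}\big].\tag{A6}$$

We next check membership in $\mathcal P_\tau$. If $u\perp\nu$, then $u^{\mathrm T}Z$ is orthogonal in $L^2$ to $1$, $f$ and $\nu^{\mathrm T}Z$. So $w^*$ is $s$-sparse, (A6) at $\rho=1$ equals $1/(1+\theta)$, and $\theta\to1$. Since $\Sigma-\mathrm{diag}(1/4,I_{p-1})\to0$ in operator norm, Assumption 1 holds with a constant depending only on $q$ and $\tau$.

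For $\tau=1$, (6) holds by normality. For $\tau>1$, the affine return $\xi-X$ tends to zero in $L^2$, and hence in $L^4$. As $X^2\le\tau_0$, we get $E\xi^2(w^{\mathrm T}Y)^2\le\{\tau_0+o(1)\}\|w\|_M^2$, which gives (6).

Given the $X_t$, the data reduce to the model of Lemma 4 with

$$\mathcal I=r\sum_t\varsigma_t^2X_t^2=2\{1-\epsilon+o_p(1)\}(s-1)\log K .$$

Thus $\rho\to0$ in probability for the direction selected by any rule. By (A6),

$$\theta-\mathrm{SR}(\hat w)^2\ge2\{1-\epsilon-o_p(1)\}\tau_0(1+\theta)h .$$

Use $\theta^{1/2}-\mathrm{SR}\ge(\theta-\mathrm{SR}^2)/(2\theta^{1/2})$, and take $\epsilon$ small and $\tau_0$ close to $\tau$. □

## Appendix B: Some Lemmas and Proofs

We use two standard facts from Rio (2017, Chapters 1 and 5), with the convention $\beta(0)=1$.

*Covariance inequality.* If $X$ and $X'$ depend on dates $\le0$ and $\ge j$, respectively, then for $r\ge2$,

$$|\mathrm{cov}(X,X')|\le2\int_0^{\beta(j)}\mathcal Q_X\mathcal Q_{X'}\,du\le2\beta(j)^{1-2/r}\|X\|_{L^r}\|X'\|_{L^r},\tag{B1}$$

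where $\mathcal Q_X$ is the upper quantile function of $|X|$.

*Berbee's coupling.* Runs separated by $N$ dates have copies with the same laws, each independent of all earlier runs and copies, and each different from its original with probability at most $\beta(N)$.

Lemmas 1–3 are stated under Assumptions 1 and 2.

**Lemma 1.** *For affine returns $U,U'$ and $N\ge1$,*

$$E\Big|\frac1N\sum_{t=1}^NU_tU_t'-EUU'\Big|\le C\psi(1/N)\|U\|\|U'\| .$$

*Proof.* Let $X_t=U_tU_t'$ and $r=q/2$. Since $\|X\|_{L^r}\le4\kappa^2\|U\|\|U'\|$, we may normalize so that $\|X\|_{L^r}=1$. If $b=\infty$, the claim is the von Bahr–Esseen inequality with exponent $r\wedge2$. Assume $b<\infty$.

Suppose $\gamma\ge1/2$. Then $r>2$ and $r'=r/(r-2)\le b$, with equality exactly in the critical case. By (B1) and Hölder's inequality,

$$\frac1N\mathrm{var}\sum_tX_t\le C\int_0^1(N\wedge u^{-1/b})\mathcal Q_X(u)^2du\le C\Big\{\int_0^1(N\wedge u^{-1/b})^{r'}du\Big\}^{1/r'}.$$

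This is bounded if $r'<b$, and is at most $C\{\log(eN)\}^{1/b}$ if $r'=b$.

Suppose $\gamma<1/2$. Put $k=\lceil N^{1/(b+1)}\rceil$, $T=k^{b/r}$ and $X_t'=X_t1\{|X_t|\le T\}$. With $\mathcal F_t$ the history up to date $t$,

$$E|X_t-X_t'|+E|E(X_t'\mid\mathcal F_{t-k})-EX_t'|\le T^{1-r}+2T\beta(k)\le CN^{-\gamma}.$$

It remains to average $D_t=X_t'-E(X_t'\mid\mathcal F_{t-k})$. We have $ED_0D_j=0$ for $j\ge k$, while for $0\le j<k$,

$$ED_0D_j=\mathrm{cov}\{X_0'-E(X_0'\mid\mathcal F_{j-k}),\,X_j'\}.$$

If $r\le2$, its absolute value is at most $T^{2-r}$. If $r>2$, (B1) bounds it by $C(1+j)^{-b(1-2/r)}$, where $b(1-2/r)<1$. In both cases the average of the $D_t$ has second moment at most $Ck^{1-b+2b/r}/N\le CN^{-2\gamma}$. □

**Lemma 2.** *Fix a dictionary, $k\le p$, $t>0$, and $G$ runs of length $N$ separated by at least $N$ dates. With probability at least $1-p^{-1}-\beta(N)^{1/2}$, the following holds for every $k$-sparse $U$. The fraction of runs whose average of $U^2$ differs from $\|U\|^2$ by more than $t\|U\|^2$ is at most*

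$$C\psi(1/N)/t+C_0\{k\log(ep/k)/G\}^{1/2}+\beta(N)^{1/2},$$

*where $C_0$ is absolute.*

*Proof.* By Markov's inequality, the coupling changes more than a fraction $\beta(N)^{1/2}$ of the runs with probability at most $\beta(N)^{1/2}$. It therefore suffices to treat independent runs. For fixed $U$, Lemma 1 bounds the probability that a run is bad by $C\psi(1/N)/t$.

Fix $k$ dictionary elements. Whether a run is bad is decided by the signs of two quadratic polynomials in the $k+1$ coefficients of $U$. By Warren's theorem, $m\ge d$ quadratics in $d$ variables have at most $(16em/d)^d$ sign patterns (Goldberg and Jerrum 1995). These events thus form a class of VC dimension $O(k)$.

For a class of VC dimension $V$, empirical frequencies are uniformly within an absolute multiple of $\{(V+x)/G\}^{1/2}$ of the probabilities, except with probability $e^{-x}$ (Boucheron, Bousquet, and Lugosi 2005, Section 3). Take $x=2k\log(ep/k)$, and add over the at most $(ep/k)^k$ choices of elements. □

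**Lemma 3.** *Apply Section 2.2 with a fixed dictionary to a segment of length $n'\asymp n$. Suppose $p\to\infty$ and $h_k=k\log(ep/k)/n\to0$, and put $\delta=C\psi(h_k)$. With probability tending to one,*

$$|\langle U,U'\rangle_{\hat\Gamma}-EUU'|\le\delta\|U\|\|U'\|\tag{B2}$$

*whenever $U$ and $U'$ together involve at most $3k$ elements, and*

$$R(\hat v_k)\le(1+18\delta^2)\min_{v\ k\text{-sparse}}R(v).$$

*Proof.* Use Lemma 2 with sparsity $3k\wedge p$ and $t$ a large multiple of $\psi(1/N)\asymp\psi(h_k)$. For large $C_1$ and $n$, each of its three terms is at most $1/8$. The true second moment matrix then makes (4) at most $t$, so $\hat\Gamma$ makes it at most $t+1/n$. This gives (B2) for $U=U'$, and polarization gives the general case.

Let $U_1$ and $U_2$ be the fitted returns after the first and second selections, and let $U^*$ be the best $k$-sparse return for $R$. Put $e=1-U^*$, $D=U_2-U^*$ and

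$$a=\|e\|_{\hat\Gamma}^2-\|1-U_2\|^2_{\hat\Gamma}.$$

The first selection gives $\|1-U_1\|_{\hat\Gamma}\le\|e\|_{\hat\Gamma}$. By Pythagoras, $\|U_1-U_2\|^2_{\hat\Gamma}\le a$. The midpoint of $U_1$ and $U^*$ is available at the second selection, so the parallelogram law gives $\|U_1-U^*\|_{\hat\Gamma}^2\le4a$. Hence $\|D\|_{\hat\Gamma}^2\le9a$. For $\delta\le1/20$, (B2) yields

$$\|1-U_2\|^2-\|e\|^2\le-a+\delta\|D\|^2+2\delta\|e\|\|D\|\le-\tfrac1{18}\|D\|^2+2\delta\|e\|\|D\|\le18\delta^2\|e\|^2 .\qquad\square$$

The last lemma is a form of the classical single-spike bound (Donoho et al. 1992).

**Lemma 4.** *From the coordinates $2,\dots,p$ form $s-1$ disjoint groups of size $K=\lfloor(p-1)/(s-1)\rfloor\to\infty$. Let $\nu$ have one entry $(s-1)^{-1/2}$ at an independent uniform position in each group, and zeros elsewhere. Suppose we observe $z\sim N(\mathcal I^{1/2}\nu,I_{p-1})$, where $\mathcal I\le2(1-\epsilon)(s-1)\log K$ for a fixed $\epsilon>0$. Then $E(\hat u^{\mathrm T}\nu)^2\to0$, uniformly over such $\mathcal I$ and all unit-vector estimators $\hat u$.*

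*Proof.* Let $\nu'$ be a draw from the posterior. Then

$$E(\hat u^{\mathrm T}\nu)^2\le E\|E(\nu\nu^{\mathrm T}\mid z)\|_F\le\{E(\nu^{\mathrm T}\nu')^2\}^{1/2}\le(E\nu^{\mathrm T}\nu')^{1/2}.$$

Here $E\nu^{\mathrm T}\nu'$ is the expected posterior probability of the true position $j^*$ in one group. That probability is $L_{j^*}/(K\bar L)$, where $L_j=\exp(az_j-a^2/2)$, $a^2=\mathcal I/(s-1)$, and $\bar L$ averages $L_j$ over the group.

Since $\bar L$ is the density of the group's data relative to pure noise, $P(\bar L\le t)\le t$. Moreover, $\log(L_{j^*}/K)\le-\epsilon\log K+O_p(\log^{1/2}K)$. The posterior probability therefore tends to zero in probability, and hence in mean. □
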